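# Restricted Orthogonality and the Limits of Isometry Conditions for Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Wang and Xu proved that ℓ₁ minimization recovers all $k$-sparse signals when $\delta_{k+a}+\sqrt{k/b}\,\theta_{k+a,b}<1$ and $2a\le b\le4a$. We ask how many measurements can be saved by improving such conditions and by designing the matrix to suit them. Throughout, $k$ and $p/k$ tend to infinity, $\log(p/k)=k^{o(1)}$, and all orders are proportional to $k$. We determine, to first order, the least number of rows of any real matrix with $p$ columns that satisfies the above condition. For $\delta_{1.25k}+\theta_{k,1.25k}<1$ it is about $16.80\,k\log(p/k)$. We then show that no monotone sufficient condition depending only on these constants, of any number of such orders, holds for any matrix with $Ck\log(p/k)$ rows when $C<6$. Gaussian matrices are known to recover all $k$-sparse signals when $C>2e\approx5.44$, so this kind of analysis cannot reach the true threshold. The main tool is a Selection Lemma, which finds Gaussian patterns of inner products among the columns of a deterministic matrix.

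**Keywords:** ℓ₁ minimization, lower bound, restricted isometry property, restricted orthogonality constant, sparse recovery.

## 1 Introduction

A basic question in compressed sensing is how few linear measurements suffice to reconstruct a sparse signal. One observes $y=\Phi\beta$, where $\Phi\in\mathbb R^{n\times p}$ and $\beta$ has at most $k$ nonzero entries, and solves

$$\min_{\gamma\in\mathbb R^p}\|\gamma\|_1\quad\text{subject to}\quad\Phi\gamma=y.\tag{1}$$

Guarantees for (1) are often expressed through two constants of Candès and Tao [7]. Let $\Lambda_{\min}(s)$ and $\Lambda_{\max}(s)$ be the extreme values of $\|\Phi x\|_2^2$ over $s$-sparse unit vectors. The restricted isometry constant is
$$\delta_s=\max\{1-\Lambda_{\min}(s),\ \Lambda_{\max}(s)-1\}.$$
The restricted orthogonality constant $\theta_{s,s'}$ is the largest value of $\langle\Phi x,\Phi x'\rangle$ over unit vectors with disjoint supports of sizes at most $s$ and $s'$.

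Using their Shifting Inequality, Cai, Wang and Xu [4] showed that (1) recovers every $k$-sparse signal if

$$\delta_{k+a}+\sqrt{k/b}\;\theta_{k+a,b}<1\tag{2}$$

for some positive integers with $2a\le b\le4a$. Their main example is $\delta_{1.25k}+\theta_{k,1.25k}<1$. One motive for weakening the conditions was that matrices satisfying them become easier to construct. Cai and Zhang later obtained the conditions $\delta_k+\theta_{k,k}<1$ [5] and $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$ [6]. Examples in [5, 6, 8] show that the right-hand sides cannot be raised. These examples treat one condition at a time, and they leave room for conditions that combine many orders.

Less is known about the number of rows such conditions require. For arbitrary matrices there are lower bounds of order $k\log(p/k)$ and $k/\delta_k^2$ (see [14]), and further bounds on $\delta_k$ in [18]. Precise constants have been studied for random matrices [1, 2, 10, 16]. In particular, Blanchard, Cartis and Tanner [2] found that the available conditions ask for many more Gaussian measurements than (1) needs. There are also particular matrices whose success cannot be explained by restricted isometry [3]. These results do not exclude that a better condition, applied to a better matrix, could close the gap.

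In this paper we exclude that possibility. Put $L=\log(p/k)$ and assume

$$k\to\infty,\qquad L\to\infty,\qquad\log L=o(\log k).\tag{3}$$

This includes $p=k^c$ for every fixed $c>1$.

Fix $T\ge1$. We call a condition on the numbers $\delta_s,\theta_{s,s'}$ with $k/T\le s,s'\le Tk$ a *recovery criterion* if it has two properties. It stays true when these numbers decrease, and it guarantees recovery of all $k$-sparse signals by (1), whatever the number of rows. All the conditions above are of this kind when their orders are proportional to $k$.

**Theorem 1** *Assume (3), and fix $0<C<6$ and $T\ge1$. For all large $k$ and every $n\times p$ matrix $\Phi$ with $n\le Ck\log(p/k)$, there is a matrix $\Psi$ with $p$ columns such that*
$$\delta_s(\Psi)\le\delta_s(\Phi),\qquad\theta_{s,s'}(\Psi)\le\theta_{s,s'}(\Phi)\qquad(k/T\le s,s'\le Tk),$$
*and ℓ₁ minimization with $\Psi$ fails on some $k$-sparse signal. Consequently $\Phi$ satisfies no recovery criterion.*

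By comparison, Donoho and Tanner [11] proved that a Gaussian matrix with $(2e+\epsilon)k\log(p/k)$ rows recovers all $k$-sparse signals with probability tending to one. For $2e<C<6$, a typical matrix with $Ck\log(p/k)$ rows therefore succeeds, yet no matrix of that size can be certified by a recovery criterion.

Our second result, Theorem 4, gives the exact first-order number of rows needed for (2) when $a$ and $b$ are proportional to $k$. Both results rest on a sharp lower bound for $\theta_{s,s'}$, relative to the sparse eigenvalues, that holds for every matrix and for all orders in the above range at once.

The rest of the paper is arranged as follows. Section 2 fixes notation. Section 3.1 states the Selection Lemma, Section 3.2 derives the lower bound, and Section 3.3 constructs the example and proves Theorem 1. Section 4 treats Gaussian matrices and condition (2). Section 5 discusses the room that remains. Three technical lemmas are proved in the Appendix.

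## 2 Preliminaries

All matrices are real, and $\varphi_j$ is the $j$th column of $\Phi$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Noninteger orders are rounded down. We measure the number of rows through

$$2kL/n\to\rho\in(0,\infty).\tag{4}$$

For $\lambda>0$ and a positive definite $2\times2$ matrix $H$, let
$$f(\lambda)=\lambda-1-\log\lambda,\qquad F(H)=\operatorname{tr}H-2-\log\det H.$$
The function $f$ is convex and nonnegative, and $F(H)$ is the sum of its values at the eigenvalues of $H$. Direct calculation gives

$$F(H)=f(H_{22})+\frac{H_{12}^2}{H_{22}}+f\Big(H_{11}-\frac{H_{12}^2}{H_{22}}\Big).\tag{5}$$

For $u,v>0$, let $\lambda_-(u)<1<\lambda_+(u)$ be the roots of $f(\lambda)=u$, and define $\vartheta(u,v)>0$ by

$$\vartheta(u,v)^2=\max\big\{\lambda\,(u+v-f(\lambda)):\ f(\lambda)\le\min(u,v)\big\}.\tag{6}$$

Suppose $v\le u$, and let $d>1$ solve $2(d-1)-\log d=u+v$. Differentiation shows that the maximizer in (6) is $\lambda_*=\min\{d,\lambda_+(v)\}$. Hence

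$$\vartheta(u,v)^2=\begin{cases}d(d-1),&f(d)\le v,\\ u\,\lambda_+(v),&f(d)>v.\end{cases}$$

The function $\vartheta$ is continuous, and $\vartheta(\rho t,\rho t')$ is strictly increasing in $\rho$. Taking $\lambda=1+v$ in (6) gives

$$\vartheta(u,v)^2\ge uv+u+(1+v)\log(1+v)\qquad(v\le u).\tag{7}$$

We say that a positive definite $H$ is *$(u,v)$-feasible* if
$$f(H_{11})\le u,\qquad f(H_{22})\le v,\qquad F(H)\le u+v.$$
The matrices $\operatorname{diag}(\lambda_\pm(u),1)$ are feasible. Moreover,

$$\max\{|H_{12}|:\ H\text{ is }(u,v)\text{-feasible}\}=\vartheta(u,v).\tag{8}$$

Indeed, for $v\le u$ the upper bound follows from (5). For equality take $H_{22}=\lambda_*$, $H_{12}=\vartheta$ and $H_{11}=1+\vartheta^2/\lambda_*$. Then $F(H)=u+v$. In the two cases above $H_{11}$ equals $d$ and $1+u$ respectively, so $f(H_{11})\le u$.

Feasible matrices can be approximated through triangular ones. Below, $\alpha_i$ denotes the $i$th row of $\alpha$.

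**Lemma 1** *Let $H$ be $(u,v)$-feasible and $\epsilon>0$. There are a strictly lower triangular $r\times r$ matrix $\alpha$, a partition $\{1,\dots,r\}=J\cup J'$, and unit vectors $c,c'$ supported on $J,J'$ such that, with $U=(c,c')$,*
$$\sum_{i\in J}\|\alpha_i\|^2\le u+\epsilon,\qquad\sum_{i\in J'}\|\alpha_i\|^2\le v+\epsilon,\qquad\|U^T(I+\alpha)(I+\alpha)^TU-H\|\le\epsilon.$$

The proof is in Appendix A-2.

## 3 The Selection Lemma and the Limits of Recovery Criteria

### 3.1 The Selection Lemma

The following lemma chooses blocks of columns one after another, so that each block has prescribed correlations with the earlier ones.

**Lemma 2 (Selection Lemma)** *Assume (3) and (4). Suppose that $\Phi$ has unit columns and that $\Lambda_{\max}(k)\le\Lambda$ for a constant $\Lambda$. Fix a strictly lower triangular $r\times r$ matrix $\alpha$ and numbers $t_i>\|\alpha_i\|^2/\rho$. Then there are random unit vectors $x_1,\dots,x_r\in\mathbb R^p$, with disjoint supports of sizes $\lfloor t_ik\rfloor$, such that for all $i,j$*
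$$\mathbb E\langle\Phi x_i,\Phi x_j\rangle\to\big((I+\alpha)(I+\alpha)^T\big)_{ij}.$$

The proof is in Appendix A-1.

**Remark 1** The matrix $\Phi$ is deterministic, and only the selection is random. Building an extreme submatrix incrementally is an idea used for Gaussian matrices by Gamarnik and Li [15]. To dispense with independence, we reweight the columns by a discrete form of Eldan's stochastic localization [13].

### 3.2 A Lower Bound for Arbitrary Matrices

**Theorem 2** *Assume (3) and (4), and fix $T\ge1$. For every sequence of $n\times p$ matrices $\Phi$ there are numbers $\tau\ge\min_j\|\varphi_j\|^2$ with the following property. Uniformly for $k/T\le s,s'\le Tk$, with $u=\rho s/k$ and $v=\rho s'/k$,*

$$\begin{aligned}\theta_{s,s'}&\ge(1-o(1))\,\tau\,\vartheta(u,v),\\ \Lambda_{\min}(s)&\le(1+o(1))\,\tau\,\lambda_-(u),\\ \Lambda_{\max}(s)&\ge(1-o(1))\,\tau\,\lambda_+(u).\end{aligned}\tag{9}$$

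**Remark 2** One scale $\tau$ serves for all three inequalities and all orders. Lemma 4 will show that Gaussian matrices attain (9). Thus no design can trade some of these constants against others to improve on every rescaled Gaussian matrix.

*Proof.* Suppose first that the columns have unit norm and $\Lambda_{\max}(k)$ is bounded. We prove (9) with $\tau=1$.

Fix $t,t'>0$, positive numbers $u_1<\rho t$ and $v_1<\rho t'$, and a $(u_1,v_1)$-feasible $H$. Apply Lemma 1 with a small $\epsilon$. We can choose $t_i>\|\alpha_i\|^2/\rho$ with $\sum_Jt_i<t$ and $\sum_{J'}t_i<t'$. With $x_i$ from Lemma 2, put $x=\sum c_ix_i$ and $x'=\sum c_i'x_i$. These are unit vectors with disjoint supports of sizes at most $tk$ and $t'k$. The expected Gram matrix of $\Phi x,\Phi x'$ is within $\epsilon+o(1)$ of $H$. Since $\epsilon$ is arbitrary,
$$\theta_{tk,t'k}\ge|H_{12}|-o(1),\qquad\Lambda_{\min}(tk)-o(1)\le H_{11}\le\Lambda_{\max}(tk)+o(1).$$
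Use the extremal matrices of Section 2, and let $u_1\uparrow\rho t$ and $v_1\uparrow\rho t'$. This proves (9) for fixed $t,t'$. Uniformity follows from a finite grid, because the constants are monotone in the orders and the limits are continuous.

For general $\Phi$, it suffices to show that every subsequence has a further subsequence along which (9) holds. If $\Phi$ has a zero column, take $\tau=0$. Otherwise rescale so that $\min_j\|\varphi_j\|=1$, and let $\bar\Phi$ be the matrix of normalized columns. The constants $\Lambda_{\max}$ and $\theta$ of $\Phi$ are at least those of $\bar\Phi$. Put $M=1/\lambda_-(\rho T)$. Since $\Lambda_{\min}(s)\le1$, the second line of (9) always holds with $\tau=M$.

Suppose that $\Lambda_{\max}(k)\to\infty$ for $\bar\Phi$. For unit columns,
$$\Lambda_{\max}(k)\le\lceil k/s\rceil\Lambda_{\max}(s),\qquad\Lambda_{\max}(s)\le1+2\theta_{s,s}.$$
The first bound follows by splitting a support into pieces. The second follows from $\|\bar\Phi x\|^2-\|x\|^2=4\,\mathbb E\langle\bar\Phi x_A,\bar\Phi x_{A^c}\rangle$, where $A$ is a uniformly random subset of the support. So $\Lambda_{\max}(s)$ and $\theta_{s,s'}$ tend to infinity uniformly, and $\tau=M$ works.

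We may therefore assume that $\Lambda_{\max}(k)$ is bounded for $\bar\Phi$. The first part then applies to any $p'\ge p/(2\lceil L\rceil)$ of its columns, because $\log(p'/k)\sim L$. If at least half of the columns of $\Phi$ have squared norm above $M$, apply it to these columns and take $\tau=M$. Otherwise, at least $p/(2\lceil L\rceil)$ columns have squared norms in an interval $[\tau,\tau M^{1/\lceil L\rceil}]$ with $1\le\tau\le M$. Applying the first part to these columns gives (9). ∎

### 3.3 An Example, and the Proof of Theorem 1

We now construct a matrix that fails although its constants are, to first order, at least as good as the limits in (9) for $\rho=1/3$.

**Theorem 3** *Let $k\to\infty$ and $p/k\to\infty$, and fix $T\ge1$. There are matrices $\Psi_0$ with $p$ columns such that, uniformly for $1\le s,s'\le Tk$, with $u=s/(3k)$ and $v=s'/(3k)$,*
$$\Lambda_{\min}(s)\ge\lambda_-(u)-o(1),\qquad\Lambda_{\max}(s)\le\lambda_+(u)+o(1),\qquad\theta_{s,s'}\le\vartheta(u,v)+o(1),$$
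*and some $k$-sparse $\beta$ does not minimize $\|\gamma\|_1$ subject to $\Psi_0\gamma=\Psi_0\beta$.*

As in [6, 8], the failure comes from a null vector that is constant on blocks. We use three blocks $J_1,J_2,J_3$, of sizes $k$, $12k$ and $N=p-13k$. Define a symmetric matrix $G$, indexed by $J_1\cup J_2$, by
$$x^TGx=\|x\|^2+Q(X,Y),\qquad Q(X,Y)=-\tfrac{13}{24}X^2-XY+\tfrac{17}{36}Y^2,$$
where $X=k^{-1/2}\sum_{j\in J_1}x_j$ and $Y=k^{-1/2}\sum_{j\in J_2}x_j$.

**Lemma 3** *If a unit vector $x\in\mathbb R^{13k}$ has $tk$ nonzero entries, then $\lambda_-(t/3)\le x^TGx\le\lambda_+(t/3)$. In particular, $G$ is positive definite.*

The proof is in Appendix A-3.

*Proof of Theorem 3.* Let $h_0$ equal $1$ on $J_1$ and $1/16$ on $J_2$. Then $Gh_0$ equals $1/12$ on $J_1$ and $-1/12$ on $J_2$, and $h_0^TGh_0=k/48$. Put
$$w=-\frac4k\,G^{1/2}h_0,\qquad\text{so that}\qquad\|w\|^2=\frac1{3k}.$$
The columns of $\Psi_0$ are the following vectors in $\mathbb R^{13k}\oplus\mathbb R^N$:
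$$\psi_j=(G^{1/2}e_j,\ 0)\quad(j\in J_1\cup J_2),\qquad\psi_j=\Big(\big(1+\tfrac1k\big)w,\ e_j-\tfrac1N\mathbf 1\Big)\quad(j\in J_3).$$

*Failure of recovery.* Extend $h_0$ to $h\in\mathbb R^p$ by the value $k/(4N(1+1/k))$ on $J_3$. Then $\Psi_0h=0$. If $\beta$ is the indicator of $J_1$, then
$$\|\beta-h\|_1<\tfrac34k+\tfrac14k=\|\beta\|_1,$$
so $\beta$ is not a minimizer.

To estimate the constants, replace the columns in $J_3$ by $(w,e_j)$ and call the result $\Psi_1$. Each entry of the Gram matrix changes by $O(k^{-2}+N^{-1})=o(1/k)$, so each constant of order at most $Tk$ changes by $o(1)$. We prove the three bounds for $\Psi_1$ without error terms.

*Sparse eigenvalues.* Let $x_0$ and $x_1$ be unit vectors supported on $t_0k$ indices of $J_1\cup J_2$ and on $t_1k$ indices of $J_3$. Let $H$ be the Gram matrix of $\Psi_1x_0$ and $\Psi_1x_1$. Lemma 3 gives $f(H_{11})\le t_0/3$, and Cauchy–Schwarz gives $1\le H_{22}\le1+t_1/3$. These bounds settle the case of a support contained in $J_1\cup J_2$ or in $J_3$.

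The component of $\Psi_1x_1$ in $\mathbb R^N$ has norm one, so $\det H\ge H_{11}$. Therefore
$$F(H)\le f(H_{11})+H_{22}-1\le(t_0+t_1)/3.$$
Both eigenvalues of $H$ thus lie between $\lambda_-((t_0+t_1)/3)$ and $\lambda_+((t_0+t_1)/3)$. This settles all other supports.

*Orthogonality.* Let $S,S'$ be disjoint sets of sizes $3uk$ and $3vk$, with $v\le u$. Let $3u_0k$ and $3v_0k$ be the larger and the smaller of the sizes of their intersections with $J_1\cup J_2$. Then $u_0\le u$, $v_0\le v$ and $u_0+v_0\le13/3$.

After multiplication by $k$, an off-diagonal Gram entry has absolute value $1/3$ if one index is in $J_3$, and $17/36$ if both are in $J_2$. The remaining entries have absolute value at most $13/24$, and at most $3u_0k^2$ of them lie in $S\times S'$. Since
$$(17/36)^2-1/9<0.112,\qquad(13/24)^2-(17/36)^2<0.071,$$
the squared Frobenius norm of the $S\times S'$ block is at most
$$uv+1.01\,u_0v_0+0.22\,u_0.$$
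By (7), it is enough to prove

$$u_0(1.01\,v_0-0.78)\le(1+v_0)\log(1+v_0).\tag{10}$$

We may assume that the left side is positive. Use $u_0\le13/3-v_0$ and the tangent bound $x\log x\ge2x-e$. The right side of (10) minus the left side is then at least $1.01v_0^2-3.16v_0+2.66$. This quadratic has negative discriminant, so (10) holds. ∎

*Proof of Theorem 1.* Adding zero rows changes none of the constants. We may thus assume (4) with $\rho=2/C>1/3$. Take any sequence of such matrices $\Phi$, let $\tau$ be as in Theorem 2, and put $\Psi=\sqrt\tau\,\Psi_0$. Recovery fails for $\Psi$, also when $\tau=0$.

Passing from $1/3$ to $\rho$ strictly increases $\lambda_+$ and $\vartheta$ and strictly decreases $\lambda_-$. By compactness, the margins are uniform over the orders considered. Theorems 2 and 3 now show, for large $k$, that $\theta_{s,s'}(\Psi)\le\theta_{s,s'}(\Phi)$, and that the interval $[\Lambda_{\min}(s),\Lambda_{\max}(s)]$ of $\Psi$ is contained in that of $\Phi$. Hence $\delta_s(\Psi)\le\delta_s(\Phi)$. Since the sequence was arbitrary, the threshold for $k$ does not depend on $\Phi$. ∎

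**Remark 3** The proof compares the two sparse eigenvalues separately. Theorem 1 therefore also covers criteria stated with asymmetric isometry constants or with sparse condition numbers.

## 4 Gaussian Matrices and the Cost of Condition (2)

A standard union bound shows that Theorem 2 is sharp. The function $f$ is familiar from bounds on Gaussian sparse eigenvalues [1, 2]. Constraints indexed by subsets, like those defining feasibility, appear for fixed $k$ in [10].

**Lemma 4** *Assume (3) and (4), and let $s/k\to t>0$ and $s'/k\to t'>0$. If $\Phi$ has independent $N(0,1/n)$ entries, then in probability*
$$\Lambda_{\min}(s)\to\lambda_-(\rho t),\qquad\Lambda_{\max}(s)\to\lambda_+(\rho t),\qquad\theta_{s,s'}\to\vartheta(\rho t,\rho t').$$
*The same limits hold after the columns are normalized.*

*Proof.* For fixed orthonormal $x,x'$, the Gram matrix $H$ of $\Phi x,\Phi x'$ is the average of $n$ independent copies of $gg^T$ with $g\sim N(0,I_2)$. The Legendre transform of the logarithmic moment generating function of $gg^T$ is $F/2$. By Cramér's theorem [9], for fixed $c>0$ each of the events $F(H)\ge c$ and $f(H_{11})\ge c$ has probability at most $\exp(-nc/2+o(n))$.

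Take an $\epsilon$-net of the unit sphere on each support of size $s$. Together these nets have at most
$$(ep/s)^s(3/\epsilon)^s=\exp(n\rho t/2+o(n))$$
points. Do the same for $s'$. By three union bounds, with probability tending to one, $H$ is $(\rho t+\epsilon,\rho t'+\epsilon)$-feasible for all pairs of net points on disjoint supports.

Passing from the nets to the spheres increases $\Lambda_{\max}$ and $\theta$ by a factor of at most $(1-2\epsilon)^{-1}$. It decreases $\Lambda_{\min}$ by at most $2\epsilon\Lambda_{\max}$. By (8), this proves one direction of each limit.

Since $\log p=o(n)$, the column norms tend to one uniformly. Normalization therefore does not affect the limits, and the first part of the proof of Theorem 2 gives the other direction. ∎

**Theorem 4** *Assume (3), and let $(k+a)/k\to t\ge1$ and $b/k\to t'>0$, with $t,t'$ finite. The least $n$ for which some $n\times p$ matrix satisfies (2) is*
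$$\big(2/\rho_*+o(1)\big)\,k\log(p/k),$$
*where $\rho_*$ is the unique positive root of*

$$\vartheta(\rho t,\rho t')=\sqrt{t'}\,\lambda_-(\rho t).\tag{11}$$

*Among matrices with unit columns, the same holds with $\rho_*$ the unique positive root of*

$$\vartheta(\rho t,\rho t')=\sqrt{t'}\,\big(2-\lambda_+(\rho t)\big).\tag{12}$$

**Remark 4** For $a=k/4$ and $b=k$, the roots of (11) and (12) are approximately $0.11903$ and $0.08638$. Thus $\delta_{1.25k}+\theta_{k,1.25k}<1$ costs about $16.80\,k\log(p/k)$ rows. With unit columns, as assumed for Gaussian noise in [4], it costs about $23.15\,k\log(p/k)$ rows.

*Proof.* In both equations the left side increases from $0$ to $\infty$ and the right side decreases from $\sqrt{t'}$. So the roots exist and are unique.

Let $\rho>\rho_*$. A matrix with at most $2kL/\rho$ rows can be padded with zero rows to satisfy (4). Condition (2) implies $\theta_{k+a,b}<\sqrt{b/k}\,\Lambda_{\min}(k+a)$, which contradicts (9) for large $k$. It also implies $\theta_{k+a,b}<\sqrt{b/k}\,(2-\Lambda_{\max}(k+a))$. For unit columns we have $\tau\ge1$, and this inequality contradicts (9) when $\rho$ exceeds the root of (12).

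Now let $\rho<\rho_*$, and take a Gaussian matrix with $\lceil2kL/\rho\rceil$ rows. In the first case multiply it by $\sqrt\tau$, where $\tau=2/(\lambda_+(\rho t)+\lambda_-(\rho t))$. By Lemma 4, the left side of (2) tends in probability to
$$1-\tau\lambda_-(\rho t)+\tau\,\vartheta(\rho t,\rho t')/\sqrt{t'}<1.$$
In the second case normalize the columns. The limit is then $\lambda_+(\rho t)-1+\vartheta(\rho t,\rho t')/\sqrt{t'}<1$. ∎

## 5 Discussions

The table compares numbers of rows under (3), in units of $k\log(p/k)$.

| Requirement | Rows |
|---|---|
| $\delta_{1.25k}+\theta_{k,1.25k}<1$, best matrix with unit columns | $\approx23.15$ |
| $\delta_{1.25k}+\theta_{k,1.25k}<1$, best matrix | $\approx16.80$ |
| Best recovery criterion, best matrix | between $6$ and $9.78$ |
| Actual recovery by a Gaussian matrix [11] | at most $2e\approx5.44$ |

The value $9.78$ comes from the criterion $\delta_{3k}<\sqrt{2/3}$ of [6]. By Lemma 4, a rescaled Gaussian matrix satisfies it when $\lambda_+(3\rho)/\lambda_-(3\rho)<\kappa=5+2\sqrt6$. At equality $\lambda_-=\log\kappa/(\kappa-1)$, and $2/\rho=6/f(\lambda_-)<9.78$.

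So no recovery criterion, combined with any choice of matrix, reduces the number of measurements required by the main condition of [4] by a factor of more than $2.81$ asymptotically. Every such analysis asks for at least ten percent more measurements than ℓ₁ minimization needs with Gaussian matrices.

We do not claim that $6$ is the optimal constant, and its exact value in $[6,9.78]$ remains open. Theorem 1 does not cover orders that are $o(k)$ or much larger than $k$. Nor does it cover conditions that use the number of rows explicitly, since $\Psi$ has more rows than $\Phi$.

## References

[1] B. Bah and J. Tanner, Bounds of restricted isometry constants in extreme asymptotics: formulae for Gaussian matrices, arXiv:1207.4883.

[2] J. D. Blanchard, C. Cartis and J. Tanner, Compressed sensing: how sharp is the restricted isometry property?, *SIAM Rev.*, 53 (2011).

[3] J. Cahill, X. Chen and R. Wang, The gap between the null space property and the restricted isometry property, arXiv:1506.03040.

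[4] T. Cai, L. Wang and G. Xu, Shifting inequality and recovery of sparse signals, *IEEE Trans. Signal Process.*, 58 (2010).

[5] T. Cai and A. Zhang, Compressed sensing and affine rank minimization under restricted isometry, *IEEE Trans. Signal Process.*, 61 (2013).

[6] T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inf. Theory*, 60 (2014).

[7] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory*, 51 (2005).

[8] M. E. Davies and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, *IEEE Trans. Inf. Theory*, 55 (2009).

[9] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[10] Z. Dong, T. Jiang, T. Pham and J. Yao, Extreme principal minors of Wishart and deformed GOE matrices, arXiv:2608.13154.

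[11] D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *J. Amer. Math. Soc.*, 22 (2009).

[12] J. Dunagan and S. Vempala, Optimal outlier removal in high-dimensional spaces, *J. Comput. System Sci.*, 68 (2004).

[13] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.*, 23 (2013).

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[15] D. Gamarnik and Q. Li, Finding a large submatrix of a Gaussian random matrix, *Ann. Statist.*, 46 (2018).

[16] G. Li, X. Xu and Y. Gu, Lower bound for RIP constants and concentration of sum of top order statistics, arXiv:1907.06054.

[17] B. Rimoldi and R. Urbanke, A rate-splitting approach to the Gaussian multiple-access channel, *IEEE Trans. Inf. Theory*, 42 (1996).

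[18] S. Sarvotham and R. G. Baraniuk, Deterministic bounds for restricted isometry of compressed sensing matrices, arXiv:1103.3316.

## APPENDIX

### A-1 Proof of the Selection Lemma (Lemma 2)

Fix $\epsilon\in(0,1/2)$ so small that

$$(1+2\epsilon)^2\|\alpha_i\|^2<(1-2\epsilon)\rho t_i\qquad\text{for all }i.\tag{13}$$

In this proof, constants $C$ may depend on $\epsilon,\alpha,\rho,\Lambda$ and the $t_i$. The letter $\zeta$ denotes a deterministic quantity that is $o(L^{-c})$ for every fixed $c$. Both may change from line to line. By (3), $k^{-1/2}$ and $e^{-\epsilon L}$ are of type $\zeta$. This class is closed under sums, square roots and multiplication by powers of $L$. Note also that $n\le CkL$.

**Step 1. Discarding columns.** We use outlier removal in the spirit of [12]. For a set $A$ of columns put
$$\Sigma_A=\frac1{|A|}\sum_{j\in A}\varphi_j\varphi_j^T,\qquad B_A=\Big(\Sigma_A+\frac\epsilon nI\Big)^{-1},\qquad N_A=|A|\,B_A^{-1}.$$
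Start with all columns, and repeatedly delete a column with $\varphi_j^TB_A\varphi_j>(1+\epsilon)n$. Since $N_{A\setminus\{j\}}\preceq N_A-\varphi_j\varphi_j^T$, a deletion multiplies $\det N_A$ by at most
$$1-(1+\epsilon)n/|A|\le(1-1/|A|)^{(1+\epsilon)n}.$$
Initially $\operatorname{tr}N_A=(1+\epsilon)p$. Hence, at every stage,
$$\frac{\epsilon|A|}n\le(\det N_A)^{1/n}\le\frac{(1+\epsilon)p}n\Big(\frac{|A|}p\Big)^{1+\epsilon}.$$
The deletions therefore stop with $|A|\ge p/C$. Write $\Sigma$ and $B$ for the final matrices. Since $B\Sigma B\preceq B$,

$$\|B\|\le n/\epsilon,\qquad\varphi_j^TB\Sigma B\varphi_j\le(1+\epsilon)n\quad(j\in A).\tag{14}$$

**Step 2. Weights.** Let $\Omega=A\times\{\pm1\}$, and put $\varphi_\omega=\pm\varphi_j$ for $\omega=(j,\pm1)$. For a real function $\mu$ on $\Omega$ define
$$|\mu|=\sum_\omega\mu(\omega),\qquad m(\mu)=\sum_\omega\mu(\omega)\varphi_\omega,\qquad S(\mu)=\sum_\omega\mu(\omega)\varphi_\omega\varphi_\omega^T.$$
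Put $w=e^{-\epsilon L}/k$. Call $\mu$ *admissible* if $0\le\mu\le4w$ and $|\mu|\le2$. For admissible $\mu$, any $z\in\mathbb R^n$ and any function $g$ on $\Omega$, we claim that

$$\sum_\omega\mu(\omega)\langle\varphi_\omega,z\rangle^2\,\mathbf 1\{\langle\varphi_\omega,z\rangle^2>\Lambda\|z\|^2/k\}\le8\Lambda w\|z\|^2,\tag{15}$$

$$\|S(\mu)\|\le\frac Ck,\qquad\|m(g\mu)\|^2+\|S(g\mu)\|_F^2\le\frac Ck\sum_\omega\mu(\omega)g(\omega)^2.\tag{16}$$

Indeed, the sum of $\langle\varphi_j,z\rangle^2$ over any $k$ columns is at most $\Lambda\|z\|^2$. So fewer than $k$ columns exceed the threshold in (15), and (15) follows. Adding the remaining terms bounds $\|S(\mu)\|$, and Cauchy–Schwarz then bounds $\|m(g\mu)\|$. Finally, $2g(\omega)g(\omega')\le g(\omega)^2+g(\omega')^2$ gives
$$\|S(g\mu)\|_F^2\le\sum_\omega\mu(\omega)g(\omega)^2\,\varphi_\omega^TS(\mu)\varphi_\omega,$$
which completes the proof of (16).

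**Step 3. The selection.** Let $k_i=\lfloor t_ik\rfloor$. Divide the times $\ell=1,\dots,\sum_ik_i$ into consecutive blocks $I_1,\dots,I_r$ of these sizes. For each $i$ we maintain a weight $\mu^i_\ell$. It starts as the uniform probability on $\Omega$ and is updated at the times before $I_i$. Its final value is denoted by $\mu^i$. Write $\mathbb E'$ for expectation given the draws before time $\ell$.

At time $\ell\in I_j$, delete from $\mu^j$ both signs of every column already drawn, and normalize to obtain a probability $\nu_\ell$. Draw a signed column $v_\ell$ from $\nu_\ell$, and put $\eta_\ell=v_\ell-m(\nu_\ell)$.

Next update the weight of each block $i>j$ as follows, suppressing $i$ from the notation. Put $a_\ell=\alpha_{ij}/\sqrt{k_ik_j}$ and
$$X_\ell(\omega)=a_\ell\langle B\varphi_\omega,\eta_\ell\rangle,\qquad Y_\ell(\omega)=a_\ell(Z-\mathbb E'Z),$$
where
$$Z=\langle B\varphi_\omega,v_\ell\rangle\,\mathbf 1\{\langle B\varphi_\omega,v_\ell\rangle^2\le\Lambda\|B\varphi_\omega\|^2/k\}.$$
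Let $\chi_\ell(\omega)=1$ if $\mu_{\ell-1}(\omega)\le w$ and $2/3\le|\mu_{\ell-1}|\le4/3$. Otherwise let $\chi_\ell(\omega)=0$, and call $\omega$ *frozen*. The update is
$$\mu_\ell=(1+\chi_\ell Y_\ell)\,\mu_{\ell-1}.$$
Each $\mu_\ell(\omega)$ is a martingale, and a frozen point stays frozen.

We have $|a_\ell|\,\|B\|\le CL$, so $|Y_\ell|\le CL/\sqrt k\to0$. Also $\mu_0\le Ce^{-L}/k\le w$. Hence $0\le\mu_\ell\le2w$ and $2/3-o(1)\le|\mu_\ell|\le4/3+o(1)$ at all times. The columns already drawn carry weight at most $Ckw=o(1)$. So for large $k$ the procedure is well defined, and all $\mu_\ell$ and $\nu_\ell$ are admissible.

Put $\sigma_\ell^2(\omega)=a_\ell^2\,\varphi_\omega^TB\,S(\nu_\ell)B\varphi_\omega$. By (15) and (16),

$$\max\{\mathbb E'X_\ell^2,\ \mathbb E'Y_\ell^2\}\le\sigma_\ell^2\le CL^2/k,\qquad\mathbb E'(X_\ell-Y_\ell)^2\le CL^2w\le\zeta/k.\tag{17}$$

**Step 4. Total weights and second moments barely change.** In the next two estimates write $\mu=\mu_{\ell-1}$ and drop the other time indices. By (16),
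$$\mathbb E'\Big(\sum_\omega\chi X\mu\Big)^2=a^2\,\mathbb E'\langle Bm(\chi\mu),\eta\rangle^2\le CL^2/k^2.$$

Let $W=a^2B\,\mathbb E'[\eta\eta^T]B$, so that $\|W\|\le CL^2/k$. Then
$$\mathbb E'\|S(\chi X\mu)\|_F^2\le\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')\,|\varphi_\omega^TW\varphi_{\omega'}|\,\langle\varphi_\omega,\varphi_{\omega'}\rangle^2.$$
By (15), the pairs with $\langle\varphi_\omega,\varphi_{\omega'}\rangle^2>\Lambda/k$ contribute at most $C\|W\|w$. By Cauchy–Schwarz and (16), $\sum_{\omega'}\mu(\omega')|\varphi_\omega^TW\varphi_{\omega'}|\le C\|W\|/\sqrt k$. So the other pairs contribute at most $C\|W\|k^{-3/2}$. The total is at most $\zeta/k^2$.

Now replace $X$ by $Y$, using (16) and (17). The increments of the martingales $|\mu_\ell|$ and $S(\mu_\ell)$ then have mean squares at most $\zeta/k$ and $\zeta/k^2$. There are $O(k)$ increments, so at all times

$$\mathbb E(|\mu_\ell|-1)^2\le\zeta,\qquad\mathbb E\|S(\mu_\ell)-\Sigma\|_F^2\le\zeta/k.\tag{18}$$

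For $\ell\in I_j$ write $\nu_\ell=g\mu^j$. By construction, $\sum_\omega\mu^j(g-1)^2\le Ckw+C(|\mu^j|-1)^2$. Thus (16) and (18) give

$$\mathbb E\|S(\nu_\ell)-\Sigma\|_F^2+\mathbb E\|m(\nu_\ell)-m(\mu^j)\|^2\le\zeta/k.\tag{19}$$

**Step 5. Little weight is frozen.** Fix $i$. Sums over $\ell$ in this step and the next run over the times before $I_i$. At each such time, the frozen weight $\sum_\omega(1-\chi_\ell)\mu_{\ell-1}$ is at most
$$q=\sum_\omega\mu^i(\omega)\,\mathbf 1\{\mu^i(\omega)>w\}+2\cdot\mathbf 1\{|\mu^i|\notin[2/3,4/3]\}.$$
We claim that $\mathbb Eq\le\zeta$. This is clear if $\alpha_i=0$, so assume $\alpha_i\ne0$. The second term of $q$ is handled by (18). For the first, put
$$V(\omega)=\sum_\ell\sigma_\ell^2(\omega),\qquad\bar V=(1+2\epsilon)\,n\sum_\ell a_\ell^2=(1+2\epsilon)\,n\|\alpha_i\|^2/k_i.$$

For small $|y|$ we have $(1+y)^{1+\epsilon}\le1+(1+\epsilon)y+\epsilon(1+2\epsilon)y^2/2$. Hence
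$$\mu_\ell(\omega)^{1+\epsilon}\exp\Big(-\tfrac12\epsilon(1+2\epsilon)\sum_{\ell'\le\ell}\sigma_{\ell'}^2(\omega)\Big)$$
is a supermartingale. By (4) and (13), $(1+2\epsilon)\bar V/2\le(1-2\epsilon)L$ for large $k$. Also $\mu_0/w\le Ce^{-(1-\epsilon)L}$. Therefore
$$\mathbb E\sum_\omega\mu^i(\omega)\,\mathbf 1\{\mu^i(\omega)>w,\ V(\omega)\le\bar V\}\le Ce^{-\epsilon(1-\epsilon)L}e^{\epsilon(1-2\epsilon)L}=Ce^{-\epsilon^2L}.$$

It remains to bound the weight on $\{V>\bar V\}$. Let $E_\ell=B(S(\nu_\ell)-\Sigma)B$. If $V(\omega)>\bar V$, then (14) implies
$$\sum_\ell a_\ell^2\,|\varphi_\omega^TE_\ell\varphi_\omega|>\epsilon n\sum_\ell a_\ell^2.$$
Apply (16) with $g(\omega)$ equal to the sign of $\varphi_\omega^TE_\ell\varphi_\omega$. For every outcome of the draws,
$$\sum_\omega\mu^i(\omega)\,|\varphi_\omega^TE_\ell\varphi_\omega|=\operatorname{tr}\big(E_\ell\,S(g\mu^i)\big)\le\frac{Cn^2}{\sqrt k}\,\|S(\nu_\ell)-\Sigma\|_F.$$
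By (19), the expectation is at most $\zeta n^2/k$, which is of the form $\zeta n$. Markov's inequality gives $\mathbb E\sum_\omega\mu^i(\omega)\mathbf 1\{V(\omega)>\bar V\}\le\zeta$. This proves the claim.

**Step 6. The mean moves linearly.** Since $m(X_\ell\mu_{\ell-1})=a_\ell S(\mu_{\ell-1})B\eta_\ell$, we have
$$m(\mu_\ell)-m(\mu_{\ell-1})-a_\ell\Sigma B\eta_\ell=m\big((\chi_\ell Y_\ell-X_\ell)\mu_{\ell-1}\big)+a_\ell\big(S(\mu_{\ell-1})-\Sigma\big)B\eta_\ell.$$
These vectors are martingale differences. By (16), (17) and Step 5, the first term on the right has mean square at most
$$\frac Ck\Big(\frac\zeta k+\frac{L^2}k\,\mathbb Eq\Big)\le\frac\zeta{k^2}.$$
The second has mean square at most $(CL^2/k)\,\mathbb E\|S(\mu_{\ell-1})-\Sigma\|_F^2\le\zeta/k^2$. Since $m(\mu_0)=0$, summation gives

$$\mathbb E\Big\|m(\mu^i)-\sum_\ell a_\ell\Sigma B\eta_\ell\Big\|^2\le\zeta/k.\tag{20}$$

**Step 7. Conclusion.** Let $x_i$ have entries $\pm k_i^{-1/2}$ on the columns drawn during $I_i$, with the signs drawn. These are unit vectors with disjoint supports. Put $\xi_i=k_i^{-1/2}\sum_{\ell\in I_i}\eta_\ell$. The $\eta_\ell$ are martingale differences, and $\mathbb E'\|\eta_\ell\|^2=1-\|m(\nu_\ell)\|^2=1-O(1/k)$. So the expected Gram matrix of $\xi_1,\dots,\xi_r$ tends to $I$.

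We have $\Phi x_i=\xi_i+k_i^{-1/2}\sum_{\ell\in I_i}m(\nu_\ell)$. By (19) and (20),
$$\mathbb E\Big\|\Phi x_i-\xi_i-\sum_{j<i}\alpha_{ij}\Sigma B\xi_j\Big\|^2\to0.$$
The matrix $R=I-\Sigma B=(\epsilon/n)B$ satisfies $0\preceq R\preceq I$ and $\operatorname{tr}(R\Sigma)\le\epsilon$. By (19),
$$\mathbb E\|R\xi_j\|^2\le\max_\ell\mathbb E\operatorname{tr}\big(R^2S(\nu_\ell)\big)\le\epsilon+\sqrt n\,\max_\ell\mathbb E\|S(\nu_\ell)-\Sigma\|_F\le\epsilon+o(1).$$
Thus the expected Gram matrix of the $\Phi x_i$ differs from $(I+\alpha)(I+\alpha)^T$ by at most $C_\alpha\sqrt\epsilon+o(1)$, where $C_\alpha$ depends only on $\alpha$. Letting $\epsilon\to0$ sufficiently slowly completes the proof. ∎

### A-2 Proof of Lemma 1

The ordering used here is the rate-splitting device of [17]. Let $r=2m$ and $0\le j\le m$. Put the first $j$ and the last $m-j$ indices in $J$, and the middle $m$ indices in $J'$. Let $c$ and $c'$ equal $m^{-1/2}$ on these sets.

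The matrix $\Gamma=I+U(H-I)U^T$ is positive definite, and $U^T\Gamma U=H$. A principal minor of $\Gamma$ with $xm$ indices from $J$ and $ym$ indices from $J'$ equals
$$D(x,y)=\det\big(I+(H-I)\operatorname{diag}(x,y)\big).$$
This polynomial is positive on $[0,1]^2$, because it equals $\det(I-P^2+PHP)$ with $P=\operatorname{diag}(\sqrt x,\sqrt y)$.

Let $\Gamma=RR^T$ be the Cholesky factorization, and let $\alpha$ be the strictly lower triangular part of $R$. Each $R_{ii}^2$ is a ratio of consecutive leading minors, so $R_{ii}=1+O(1/m)$. As $\|R\|$ is bounded, $(I+\alpha)(I+\alpha)^T=\Gamma+O(1/m)$ in operator norm. Also
$$\|\alpha_i\|^2=\Gamma_{ii}-R_{ii}^2=\Gamma_{ii}-1-\log R_{ii}^2+O(m^{-2}).$$
The sum over all $i$ is $F(H)+O(1/m)$. The sum over $J'$ is $\kappa(j/m)+O(1/m)$, where
$$\kappa(x)=H_{22}-1-\log\frac{D(x,1)}{D(x,0)}.$$

Feasibility gives
$$\kappa(0)=f(H_{22})\le v,\qquad\kappa(1)=F(H)-f(H_{11})\ge F(H)-u,\qquad F(H)-u\le v.$$
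By continuity, some $x\in[0,1]$ satisfies $F(H)-u\le\kappa(x)\le v$. Take $j=\lfloor xm\rfloor$ and $m$ large. ∎

### A-3 Proof of Lemma 3

*Upper bound.* Expanding the square shows that $Q(X,Y)\le0.48(|X|+|Y|)^2$. Hence $x^TGx\le1+0.48t$. Since $f(1+0.48\cdot13)<4.27<13/3$, convexity gives $f(1+0.48t)\le t/3$ for $0\le t\le13$.

*Lower bound.* We may assume $Q<0$, and we minimize $Q/\|x\|^2$. In each of the two parts of the support, replace the entries by the absolute value of their mean. This increases neither $Q$ nor $\|x\|$. For $X,Y\ge0$,
$$\partial_XQ-\partial_YQ=-\tfrac1{12}X-\tfrac{35}{18}Y\le0.$$
So moving an entry from $J_2$ to a vacant position in $J_1$ does not increase $Q$. It is therefore enough to treat index sets that lie in $J_1$ or contain $J_1$.

In the first case $t\le1$, and $x^TGx\ge1-13t/24$ for unit $x$. Convexity gives $f(1-13t/24)\le t\,f(11/24)<t/3$.

In the second case $t=1+z$ with $0\le z\le12$. For unit $x$, the value $x^TGx$ is at least the smaller eigenvalue $\lambda$ of
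$$\begin{pmatrix}11/24&-\sqrt z/2\\-\sqrt z/2&1+17z/36\end{pmatrix}.$$
The characteristic equation reads
$$z=z(\lambda):=\frac{36(1-\lambda)(11-24\lambda)}{29+408\lambda}.$$
The function $z(\lambda)$ decreases on $[0,11/24]$, with $z(1/130)>12$ and $z(11/24)=0$. Hence $\lambda\in[1/130,11/24]$. We must show that
$$g(\lambda)=1+z(\lambda)-3f(\lambda)$$
is nonnegative on this interval.

With $r_0=\dfrac{36\cdot437\cdot216}{17\cdot408^2}=1.2007\ldots$, we have
$$g'(\lambda)=-\frac{15}{17}+\frac3\lambda-\frac{r_0}{(\lambda+29/408)^2},\qquad g''(\lambda)=\frac{2r_0}{(\lambda+29/408)^3}-\frac3{\lambda^2}.$$
The function $\lambda^2/(\lambda+29/408)^3$ first increases and then decreases. Moreover, $g''$ is negative at $1/130$ and positive at $0.28$ and at $11/24$. So for some $\lambda_0<0.28$, $g$ is concave on $[1/130,\lambda_0]$ and convex on $[\lambda_0,11/24]$.

Direct evaluation gives $g(0.28)>0.11$ and $0<g'(0.28)<0.1$. The tangent line at $0.28$ then shows that $g>0.08$ on the convex part. On the concave part $g$ is positive at both ends, since $g(1/130)>1$. Thus $g>0$ throughout. ∎
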